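# Nearly Tight Worst-Case Bounds on the Size of Sales Based Formulations with Overlapping Market Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

The sales based linear program (SBLP) of Gallego, Ratliff and Shebalov is a compact and exact substitute for the choice based linear program (CBLP) when each market segment is controlled separately. When overlapping segments must see a common offer set, it gives only an upper bound. This paper determines, up to lower order factors in the exponent, the worst-case cost of tightening that bound. We allow any linear or semidefinite formulation that depends on the choice model but not on the fares or the network.

Consider $n$ products, $L$ segments that follow the general attraction model, and a target ratio $\rho$ to the CBLP value. Let $\nu=\min\{L/\rho,\ n/\rho^2\}$. For $\rho\ge4$ we construct linear programs with ratio $\rho$ and size $(2nL)^{O(1+\nu)}$. Our main result is a nearly matching, unconditional lower bound. For every $\varepsilon>0$ there is a constant $K$ such that, whenever $\nu\ge K\rho^\varepsilon$, some market of multinomial logit segments requires size $\exp(\nu/(K\rho^\varepsilon))$.

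Thus every constant ratio requires size exponential in $\min\{n,L\}$. With $n=L^2$ products, the unmodified SBLP has the best worst-case ratio of any polynomial-size formulation, up to a factor $L^{o(1)}$. The hard markets use a range of fares that grows with $\rho$, and we show that this is necessary.

## 1 Introduction

Choice based network revenue management is usually planned with a linear program that has one variable for each offer set; see Gallego et al. [15] and Liu and van Ryzin [22]. Gallego, Ratliff and Shebalov [16] showed that these variables can be avoided under the general attraction model (GAM), which includes the basic attraction model (BAM), or multinomial logit. Their sales based linear program (SBLP) describes the achievable sales of a segment with one balance constraint and one scale constraint per product.

The equivalence requires that the seller can show each segment its own offer set. Often the seller cannot do this. A discount fare opened for leisure travelers is also visible to business travelers, and the SBLP ignores the resulting cannibalization. The concluding section of [16] proposes to handle these *commonality constraints* by adding cuts and by seeking approximations.

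Considerable work has followed that direction. Meissner et al. [23] and Talluri [29] developed cuts that link the segments. Strauss and Talluri [28] found overlap patterns for which such cuts are exact, and Şen et al. [27] gave conic formulations of the associated assortment problem. We ask how far this program can go. If arbitrary cuts, auxiliary variables and semidefinite constraints are allowed, how large must a formulation be to come within a factor $\rho$ of the choice based linear program (CBLP)?

Computational hardness does not settle the question. The assortment problem with overlapping segments is NP-hard [10, 26], and it is hard to approximate within $n^{1-\varepsilon}$ [1, 12]. A formulation, however, may be built once, with unlimited effort, and then reused as fares and capacities change. This makes a real difference: every market has a formulation with $3n+1$ inequalities and ratio $2\lceil\sqrt n\rceil$.

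We show that the logarithm of the required size is, in the worst case,

$$\min\{L/\rho,\ n/\rho^2\},$$

up to logarithmic factors and a factor $\rho^\varepsilon$, under the conditions stated in Theorems 1 and 2. Each term is attained by a simple linear program. The first enforces commonality within groups of about $L/\rho$ segments and ignores it between groups. The second combines an independent demand model with offer sets of about $n/\rho^2$ products. In the worst case, no semidefinite program does substantially better than the better of these two.

The lower bound belongs to the theory of extended formulations begun by Yannakakis [30]. For general symmetric convex bodies and linear programs, the dependence on $n$ is known from Barvinok [3] and Litvak et al. [21]. The hard bodies of [21] take more data to describe than the programs they exclude, whereas our markets have only $O(nL)$ parameters. For stable set polytopes, Bazzi et al. [4] proved superconstant lower bounds on the ratio of polynomial-size formulations, and observed an $O(\sqrt n)$ upper bound based on work of Feige and Jozeph.

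Lee et al. [20] proved superpolynomial lower bounds for semidefinite formulations. Exponential bounds were obtained in 2026 for matching [25], and by Kothari and Lin [18] for constraint satisfaction through the use of noise. The closest work to ours is [31], which uses bounded independence to treat fixed instance structures. We follow the strategy of [18, 31] and claim no priority for it. We prove in full the version that we need.

The new step is the construction of the hard markets. The standard reductions from stable set [1, 12] use one product and one segment per vertex. They produce markets with $n=L$, which have compact formulations with ratio $O(\sqrt L)$, so they cannot show that the ratio $L$ of the SBLP is nearly optimal. Our construction lets one logit segment carry many products. A single family of markets then attains both terms of the trade-off.

The model is described in §2 and the main results are stated in §3. The two linear programs are given in §4. In §5 we study formulations under random fares, and in §6 we build the hard markets. Conclusions are in §7, and the proofs are in the Appendix.

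## 2 Network Revenue Management with a Common Offer Set

A *market* has products $N=\{1,\dots,n\}$ and segments $l=1,\dots,L$. Segment $l$ has expected size $D_l>0$. It has attraction values $v_{l0}>0$ and $v_{lk}\ge0$, and switching values $w_{lk}\in[0,v_{lk}]$. Put

$$\tilde v_{l0}=v_{l0}+\sum_{k\in N}w_{lk},\qquad \tilde v_{lk}=v_{lk}-w_{lk},\qquad \tilde v_l(S)=\sum_{k\in S}\tilde v_{lk}.$$

Under the GAM, a customer who is offered $S\subseteq N$ buys $k\in S$ with probability

$$\pi_{lk}(S)=\frac{v_{lk}}{\tilde v_{l0}+\tilde v_l(S)},\tag{1}$$

and $\pi_{lk}(S)=0$ for $k\notin S$. The BAM is the case $w=0$.

If every segment sees $S$ throughout the horizon, expected sales are $X_k(S)=\sum_lD_l\pi_{lk}(S)$. These sales are *regular*: $X_k(S)\ge X_k(T)$ whenever $k\in S\subseteq T$. Varying the offer set over time generates the *sales polytope*

$$P=\operatorname{conv}\{X(S):S\subseteq N\}.$$

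For fares $p\ge0$, a consumption matrix $A\ge0$ and capacities $c\ge0$, the CBLP is

$$\bar V(p,A,c)=\max\{p'x:\ Ax\le c,\ x\in P\}.\tag{2}$$

### 2.1 Sales Based Formulations

A *formulation of size $r$* for a market is a set $Q\supseteq P$ of the form

$$Q=\{x:\ \text{there is } y \text{ with } F_0(x,y)=0,\ F(x,y)\succeq0\}.$$

Here $F_0$ and $F$ are affine maps, and $F$ takes values in the symmetric $r\times r$ matrices. The formulation is *linear* if $F$ is diagonal, in which case $r$ is the number of inequalities. Second order cone constraints are also covered, since a cone of dimension $j$ can be written as a block of size $j$. We do not restrict the number of variables, the number of equations, the coefficients, or the time needed to find them.

The formulation has *ratio* $\rho\ge1$ if

$$\sup\{p'x:\ Ax\le c,\ x\in Q\}\le\rho\,\bar V(p,A,c)\qquad\text{for all }p,A,c\ge0.$$

As with the balance and scale constraints of the SBLP, the same $Q$ must serve all fares and networks. We write $h_Q(p)=\sup_{x\in Q}p'x$ for its value when capacities are infinite. In particular, $h_P(p)$ is the optimal revenue of the assortment problem.

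Let $P_l$ be the sales polytope of segment $l$ alone. By [16, §5], the SBLP is the linear formulation $Q=P_1+\dots+P_L$, and it has size $O(nL)$.

**Proposition 1** *(a) If $0\le x\le\hat x$ and $\hat x\in P$, then $x\in P$. (b) A formulation with $Q\subseteq\rho P$ has ratio $\rho$. (c) The SBLP has ratio $L$.*

**Example 1:** Two products have fares 100 and 1,000. There are two BAM segments, both with $v_{l0}=1$. The first has size 90 and attraction values $(1,0)$. The second has size 10 and attraction values $(8,1)$. The SBLP offers product $l$ to segment $l$ and reports 9,500. The best common offer set is $\{1,2\}$, which earns 6,300. The cheap product needed by the large segment draws the small segment away from the expensive one. Our lower bound is built from this effect.

## 3 The Trade-off Between Size and Accuracy

Throughout, let

$$\nu=\min\{L/\rho,\ n/\rho^2\}.$$

**Theorem 1** *There is an absolute constant $C$ such that, for every $\rho\ge4$, every market with $n$ products and $L$ GAM segments has a linear formulation with ratio $\rho$ whose size $r$ satisfies*

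$$\ln r\le C\ln(2nL)+C\min\Big\{\frac L\rho\ln(2n),\ \frac n{\rho^2}\ln\rho\Big\}.$$

*In particular, $r\le(2nL)^{O(1+\nu)}$.*

**Theorem 2** *For every $\varepsilon>0$ there is a constant $K$ with the following property. Let $n$, $L$ and $\rho\ge1$ satisfy $\nu\ge K\rho^\varepsilon$. Then there is a market with at most $n$ products and at most $L$ BAM segments for which every formulation with ratio $\rho$ has size*

$$r\ge\exp\Big(\frac{\nu}{K\rho^\varepsilon}\Big).$$

*The attraction values lie in $\{0,1,a\}$ for an integer $a\le K\rho^{1+\varepsilon}$, and the segment sizes lie in $\{a^{-1},\dots,a^{-a}\}$. The bound holds even if the ratio is required only for infinite capacities and for fares in $\{0,a,a^2,\dots,a^a\}$.*

The two ends of the trade-off are of particular interest.

**Corollary 1** *(a) For every fixed $\rho\ge1$, as $\min\{n,L\}\to\infty$, there are markets of BAM segments for which ratio $\rho$ requires size $\exp(\Omega(\min\{n,L\}))$.*

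*(b) Let $\mu=\min\{L,\sqrt n\}$. Every market has a linear formulation of size $O(nL)$ with ratio $4\mu$. For every $\delta\in(0,1)$ and all sufficiently large $\mu$, there are markets of BAM segments for which ratio $\mu^{1-\delta}$ requires size at least $\exp(\mu^{\delta/3})$.*

Part (a) is immediate from Theorem 2. In part (b), the upper bound comes from Proposition 1(c) and from Proposition 3 below. The lower bound is Theorem 2 with $\varepsilon=\delta/2$, since $\rho=\mu^{1-\delta}$ gives $\nu\ge\mu^\delta$.

**Example 2:** Let $\rho=L^\beta$ with $\beta\in(0,1)$ fixed. When $n=L^2$, the worst-case size is $\exp(L^{1-\beta+o(1)})$ for both linear and semidefinite formulations. No polynomial number of cuts can then improve the guarantee of the SBLP by any fixed power of $L$. When $n=L$, the worst-case size is $\exp(L^{1-2\beta+o(1)})$ for $\beta<1/2$, and it is polynomial for $\beta>1/2$.

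## 4 Two Linear Programs for Overlapping Segments

### 4.1 Grouping the Segments

Once the denominators in (1) are fixed, sales are linear in the offer set. Guessing these denominators is a familiar device in approximation schemes [12]. We combine the guesses in a disjunctive program in the manner of Balas [2].

Round each denominator $\tilde v_{l0}+\tilde v_l(S)$ up to a power of two, and let $U_l$ be the set of values obtained as $S$ varies. Fix a group $\Gamma$ of segments. For $u\in\prod_{l\in\Gamma}U_l$, introduce variables $\alpha_u\ge0$ and $y_{uk}$. Fix $y_{uk}=0$ if $\tilde v_{lk}>u_l$ for some $l\in\Gamma$. The constraints for the group are

$$
\begin{array}{lll}
\textit{time:}&\sum_u\alpha_u=1&\\[2pt]
\textit{balance:}&\tilde v_{l0}\alpha_u+\sum_k\tilde v_{lk}y_{uk}\le u_l\alpha_u&\text{for all }u\text{ and }l\in\Gamma\\[2pt]
\textit{scale:}&0\le y_{uk}\le\alpha_u&\text{for all }u\text{ and }k\in N\\[2pt]
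\textit{sales:}&x^\Gamma_k=2\sum_uy_{uk}\sum_{l\in\Gamma}D_lv_{lk}/u_l&\text{for all }k\in N.
\end{array}\tag{3}
$$

**Proposition 2** *Partition the segments into $j$ nonempty groups with at most $g$ segments each. Constraints (3), together with $x=\sum_\Gamma x^\Gamma$, give a linear formulation with ratio $4j$ and size at most $L(2n+L+1)(n+1)^{2g}$.*

### 4.2 Independent Demands and Small Offer Sets

The second program uses only regularity. Discard any product that never sells, and let $\bar x$ maximize $\sum_k\ln x_k$ over $P$. We treat $\bar x$ as a vector of independent demands and supplement it with small offer sets. For an integer $j\ge1$, let $\mathcal T$ be the family of sets with at most $\lceil n/j^2\rceil$ products. The constraints are

$$0\le x\le j\bar x+j\sum_{T\in\mathcal T}\alpha_TX(T),\qquad\sum_{T\in\mathcal T}\alpha_T=1,\qquad\alpha\ge0.\tag{4}$$

**Proposition 3** *Constraints (4) give a linear formulation with ratio $2j$ and size at most $2n+|\mathcal T|$.*

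Taking $j=\lceil\sqrt n\rceil$ gives $3n+1$ inequalities. Proposition 3 is the counterpart for sales polytopes of the upper bounds in [3, 4]. We do not claim that $\bar x$ can be computed efficiently.

## 5 Formulations Under Random Fares

Let $\Omega$ be a set of $a\ge2$ labels. A labeling $b\in\Omega^L$ determines fares

$$p(b)=\sum_{l=1}^Lp^l(b_l),\qquad p^l:\Omega\to\mathbb R^n_+.\tag{5}$$

Expectations over $b$ refer to the uniform distribution. A random labeling $Y$ is *$j$-wise uniform* if every set of at most $j$ of its coordinates is uniformly distributed.

**Proposition 4** *There is an absolute constant $\gamma_0>0$ with the following property. Let $Q$ be a formulation of size $r$. Let the fares be as in (5), and suppose that $h_Q(p(b))\le M$ for all $b$, where $M>0$. Let $d$ be an integer with $1\le d\le L$, and let $Y$ be $4d$-wise uniform. Then*

$$\frac{\gamma_0}{\ln(eLa/d)}\ \mathbb E\,h_P(p(Y))\ \le\ \mathbb E\,h_Q(p(b))+2M(r+1)^2e^{-d}.\tag{6}$$

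Suppose that the market earns a high revenue under fares that look independent on every $4d$ coordinates. Then a formulation of size well below $e^{d/2}$ must report a high revenue under fully independent fares as well. It matters for our exponents that the loss on the left of (6) is only logarithmic in $a$ and $L/d$, and does not depend on $r$.

## 6 Markets that Require Large Formulations

We now construct a market whose revenue is low under independent fares and high under fares with limited independence. Fix an integer $t\ge4$, a large prime $q$ and an integer $s\ge1$. Set

$$J=t^2,\qquad m=q^t,\qquad a=q^J=m^t,\qquad\Omega=\mathbb F_q^J,$$

and write $[i]=\{1,\dots,i\}$.

*Segments and products.* There are $L=as$ segments, divided into $a$ tiers of $s$ segments each. A segment in tier $i$ has size $D_l=a^{-i}$. Segment $l$ has $a$ products of its own, denoted $(l,\sigma)$ for $\sigma\in\Omega$. Hence $n=a^2s$.

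*Features.* A feature is an element of $[J]\times[s]\times\mathbb F_q$. Segment $l$ has an address $\phi_l\in[s]^J$, and product $(l,\sigma)$ has the $J$ features

$$Z(l,\sigma)=\{(j,\phi_{lj},\sigma_j):j\in[J]\}.$$

Segment $l$ also has a set $\tau_l$ of features that attract it. A *blocker* of $l$ is a product that belongs to a segment in an earlier tier and has a feature in $\tau_l$.

*Choice model.* Each segment follows a BAM. Its attraction value is $1$ for the no-purchase alternative, $1$ for each of its own products, $a$ for each of its blockers, and $0$ for all other products.

*Fares.* Under the labeling $b$, product $(l,b_l)$ has fare $1/D_l$ for each $l$. All other fares are zero. These fares have the form (5).

**Proposition 5** *For every $t\ge4$, every sufficiently large prime $q$ and every $s\ge1$, the addresses $\phi_l$ and the sets $\tau_l$ can be chosen so that:*

*(a) $h_P(p(b))\le as$ for all $b$, and $\mathbb E\,h_P(p(b))\le ms$;*

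*(b) there is a $\lfloor s/m^5\rfloor$-wise uniform labeling $Y$ with $\mathbb E\,h_P(p(Y))\ge as/(16m)$.*

*The threshold for $q$ depends only on $t$.*

The difficulty in the construction is that a logit segment reacts to the offer set only through its denominator. It cannot check each of its $a$ products against a separate list of conflicts. The sets $\tau_l$ replace such checks with a shared budget on features. If the products offered in the early tiers use many features, then almost every later segment has a blocker on offer and pays little. High revenue therefore requires many positively priced products that together use few features. Independent labels rarely allow this. Labels that are noisy copies of one hidden assignment do allow it, although they look independent locally.

Several ingredients are borrowed. The opposite scaling of fares and segment sizes comes from [1, 12], and indexing by local assignments comes from [13]. The combination of expansion with limited independence is standard in integrality gap constructions [5, 7, 19].

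Propositions 4 and 5 show that ratio $a/m^3$ requires size $\exp(\Omega(s/m^5))$ when $s\ge m^6$. Since $s=L/a=n/a^2$ and $m=a^{1/t}$, Theorem 2 follows by taking $t$ large.

### 6.1 The Range of the Fares

The range of fares in Theorem 2 does not grow with $n$ or $L$, but it does grow rapidly with $\rho$. The argument used for revenue-ordered assortments [1, 6] shows that exponential growth is unavoidable.

**Proposition 6** *Let $Q$ be the SBLP. If the positive entries of $p\ge0$ are within a factor $\Phi$ of each other, then $h_Q(p)\le(1+\ln\Phi)\,h_P(p)$.*

With infinite capacities, a gap of $\rho$ thus requires $\ln\Phi\ge\rho-1$. Our markets have $\ln\Phi\le a\ln a$ with $a\le K\rho^{1+\varepsilon}$, so they are close to this limit as well.

## 7 Conclusions and Future Research

We have determined the worst-case cost of commonality constraints, up to logarithmic factors and a factor $\rho^\varepsilon$ in the exponent. With sufficiently many products, improving the ratio of the SBLP from $L$ to $L/g$ requires size roughly exponential in $g$. Treating $g$ segments at a time already achieves this. Good guarantees for compact formulations must therefore rely on further structure, such as a limited range of fares or a special pattern of overlap.

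The results have limitations. They are worst-case statements about the deterministic problem, and the hard markets are obtained by a random construction. Theorem 1 does not cover ratios below 4. The lower bound uses variation in the fares, so it does not apply to a formulation designed for one fare vector and evaluated only as capacities change. Determining the trade-off in that setting is a natural next question. Another is whether $\rho^\varepsilon$ can be replaced by a power of $\ln(2\rho)$.

## A Appendix

### A.1 Proof of Proposition 1

(a) Take any $f\in\mathbb R^n$, and let $f^+$ be its positive part. For some $S$ we have $f'x\le(f^+)'\hat x\le(f^+)'X(S)$. Let $S^+=\{k\in S:f_k>0\}$. Regularity gives $(f^+)'X(S)\le f'X(S^+)$. So no hyperplane separates $x$ from $P$.

(b) If $x\in Q$ and $Ax\le c$, then $x/\rho$ is feasible in (2).

(c) Since $D_l\pi_l(S)\le X(S)$, part (a) gives $P_l\subseteq P$. Hence $P\subseteq P_1+\dots+P_L\subseteq LP$. ∎

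### A.2 Proofs of Propositions 2 and 3

**Proposition 2.** Each denominator lies between its largest term and $n+1$ times that term. There are at most $n+1$ choices for the largest term. Each choice leads to at most $1+\lceil\log_2(n+1)\rceil\le n+1$ rounded values. Thus $|U_l|\le(n+1)^2$, which gives the size bound.

Given $S$, let $u$ be its vector of rounded denominators for the group $\Gamma$. Set $\alpha_u=1$ and $y_{uk}=1$ for $k\in S$, and set the other $\alpha$ and $y$ variables to zero. This is feasible. Rounding at most doubles a denominator, so $x^\Gamma\ge\sum_{l\in\Gamma}D_l\pi_l(S)$. Lowering the $y_{uk}$ preserves feasibility and gives equality. Doing this for every group shows that $X(S)\in Q$, so $P\subseteq Q$.

Conversely, take a feasible solution for $\Gamma$. Draw $u$ with probability $\alpha_u$, and then offer each product $k$ independently with probability $y_{uk}/\alpha_u$. Given $u$ and given that $k$ is offered, the expected denominator of a segment $l\in\Gamma$ is at most $\tilde v_{lk}+u_l\le2u_l$. By Jensen's inequality, the expected sales of $k$ are at least

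$$\sum_uy_{uk}\sum_{l\in\Gamma}\frac{D_lv_{lk}}{2u_l}=\frac{x_k^\Gamma}4.$$

Proposition 1(a) gives $x^\Gamma\in4P$. Hence $Q\subseteq4jP$. ∎

**Proposition 3.** The upper bound on $x$ in (4) belongs to $2jP$, so $Q\subseteq2jP$ by Proposition 1(a).

For the other inclusion, the optimality of $\bar x$ gives $\sum_kx_k/\bar x_k\le n$ for all $x\in P$. Given $S$, at most $n/j$ products therefore satisfy $X_k(S)>j\bar x_k$. Split these products into $j$ sets $T_1,\dots,T_j\in\mathcal T$, some of which may be empty. All of them are subsets of $S$, so regularity gives

$$X(S)\le j\bar x+\sum_{i=1}^jX(T_i).$$

Thus $X(S)\in Q$, and $P\subseteq Q$. ∎

### A.3 Proof of Theorem 1

Apply Proposition 2 with $\min\{L,\lfloor\rho/4\rfloor\}$ groups of nearly equal size. Then $g\le1+8L/\rho$, which gives the first term in the minimum.

For the second term, apply Proposition 3 with $j=\lfloor\rho/2\rfloor\ge\rho/4$, and put $i=\lceil n/j^2\rceil$. If $i=1$, then $|\mathcal T|\le n+1$. Otherwise $i\le2n/j^2$, and

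$$|\mathcal T|\le(en/i)^i\le(ej^2)^{2n/j^2}.$$

For the last assertion, note that $\ln\rho\le\ln n$ when $\rho\le n$, while $(n/\rho^2)\ln\rho\le1$ when $\rho>n$. ∎

### A.4 Proof of Proposition 4

Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{a-1}$ of the functions on $\Omega$ under the uniform distribution. The products $\chi_\alpha(b)=\prod_l\chi_{\alpha_l}(b_l)$ form an orthonormal basis on $\Omega^L$. The *degree* $|\alpha|$ is the number of nonzero entries of $\alpha$. We write $B^{=j}$ and $B^{\le j}$ for the parts of a function $B$ of degree exactly $j$ and at most $j$.

For a matrix, $|B|$ denotes the Frobenius norm. For a matrix valued function, $\|B\|_i=(\mathbb E|B(b)|^i)^{1/i}$. The noise operator $T_\gamma$ applies $\gamma\,\mathrm{Id}+(1-\gamma)\mathbb E_{b_l}$ in every coordinate $l$.

We use a theorem of Bourgain [8]; see also [24, Theorem 10.39]. There is an absolute constant $\kappa\ge1$ such that, on every finite product probability space and for every $d$,

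$$\|B^{\le d}\|_8\le\kappa^d\|B\|_8.\tag{7}$$

The theorem is stated for scalar functions. The matrix case follows by applying it to the inner product of $B$ with a standard Gaussian matrix and averaging the eighth powers.

The first lemma is the usual factorization theorem [14, 17, 30], with a rescaling in the spirit of [9].

**Lemma 1** *Under the assumptions of Proposition 4, there are positive semidefinite matrices $U_S$ and $V(b)$, of a common order at most $r+1$, such that $\operatorname{Tr}U_S\le r+1$, $\operatorname{Tr}V(b)\le1$ and*

$$h_Q(p(b))-p(b)'X(S)=M\operatorname{Tr}(U_SV(b))\qquad\text{for all }S,b.\tag{8}$$

**Proof:** Choose a feasible lift $(X(S),y_S)$ for each $S$, and let $\mathcal A$ be the affine hull of these points. The equations $F_0=0$ hold on $\mathcal A$. The range of each $F(X(S),y_S)$ lies in the range of their average, so the same is true of $F$ at every point of $\mathcal A$. Restrict $F$ to that range. It is then positive definite at the average of the lifts.

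The affine function $h_Q(p(b))-p(b)'x$ is nonnegative on the part of $\mathcal A$ where $F\succeq0$. By semidefinite duality under strict feasibility, it equals $\operatorname{Tr}(F(x,y)V_0(b))+v(b)$ on $\mathcal A$, for some $V_0(b)\succeq0$ and $v(b)\ge0$. (If the range is zero, the function is nonnegative on all of $\mathcal A$ and hence constant there.) So (8) holds with

$$U_S=F(X(S),y_S)\oplus1,\qquad V(b)=(V_0(b)\oplus v(b))/M.$$

Let $\bar U$ maximize the determinant over $\operatorname{conv}\{U_S\}$. It is positive definite. Replace $U_S$ by $\bar U^{-1/2}U_S\bar U^{-1/2}$ and $V(b)$ by $\bar U^{1/2}V(b)\bar U^{1/2}$. This preserves (8) and makes $\bar U=I$. First order optimality gives $\operatorname{Tr}(U_S-I)\le0$. Finally, $\operatorname{Tr}V(b)$ is a convex combination of the numbers $\operatorname{Tr}(U_SV(b))$, each of which is at most one by (8). ∎

**Lemma 2** *Let $V$ map $\Omega^L$ to positive semidefinite matrices of order $R$ and trace at most one. Let $\eta\in(0,1]$, $\lambda\ge1$ and $\gamma=\eta/(2\lambda^2)$. Then $T_\gamma V=B'B$ for a matrix valued function $B$ that satisfies*

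$$\|B^{=j}\|_2^2\le\lambda^{-j}\Big(R\binom Lja^j\Big)^\eta\qquad\text{for }0\le j\le L.$$

**Proof:** Let $\mathcal H_l$ be the direct sum of one copy of $\mathbb R^R$ for each $\alpha\in\{0,\dots,a-1\}^l$. Let $\Xi_l(b_1,\dots,b_l):\mathbb R^R\to\mathcal H_l$ have blocks $\lambda^{-|\alpha|/2}\chi_\alpha I$. We construct positive semidefinite matrices $G_l(b_{l+1},\dots,b_L)$ on $\mathcal H_l$ with two properties:

(i) $\Xi_l'G_l\Xi_l$ equals $V$ with noise applied in the first $l$ coordinates;

(ii) $\mathbb E\operatorname{Tr}G_l^{1+\eta}\le1$.

Start with $G_0=V$. Given $G_{l-1}$, fix $b_{l+1},\dots,b_L$, and write $G(\sigma)$ for its value at $b_l=\sigma$. Expand $G(\sigma)^{1/2}=\sum_i\chi_i(\sigma)B_i$, where the $B_i$ are symmetric. Put

$$\Delta=\sum_{i\ge1}B_i^2,\qquad\bar G=\mathbb E_\sigma G(\sigma)=B_0^2+\Delta,\qquad C=\big(B_0,\sqrt\lambda B_1,\dots,\sqrt\lambda B_{a-1}\big).$$

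View $\mathcal H_l$ as $a$ copies of $\mathcal H_{l-1}$ indexed by $\alpha_l$, and define

$$G_l=(1-\gamma)(\bar G\oplus0)+\gamma\,C'C.$$

Since $C\,\Xi_l=G(b_l)^{1/2}\,\Xi_{l-1}$, property (i) holds.

To prove (ii), note that $C'C$ has the same nonzero eigenvalues as $CC'=\bar G+(\lambda-1)\Delta$, and that $CC'\preceq\lambda\bar G$. The function $X\mapsto\operatorname{Tr}X^{1+\eta}$ is convex, and $X\mapsto X^\eta$ is operator monotone. Therefore

$$\operatorname{Tr}(CC')^{1+\eta}-\operatorname{Tr}\bar G^{1+\eta}\le(1+\eta)(\lambda-1)\operatorname{Tr}\big((CC')^\eta\Delta\big)\le2\lambda^2\operatorname{Tr}(\bar G^\eta\Delta).$$

Using convexity again, together with $2\lambda^2\gamma=\eta$, we get

$$\operatorname{Tr}G_l^{1+\eta}\le\operatorname{Tr}\bar G^{1+\eta}+\eta\operatorname{Tr}(\bar G^\eta\Delta).\tag{9}$$

For scalars $x,y\ge0$ we have

$$x^{1+\eta}-y^{1+\eta}-(1+\eta)y^\eta(x-y)\ge\eta\,y^\eta(\sqrt x-\sqrt y)^2.\tag{10}$$

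This is clear if $x=0$ or $y=0$. Otherwise, scale to $y=1$, and use $x^{1+\eta}\ge x+\eta x\ln x$ and $x\ln x\ge2x-2\sqrt x$.

Apply (10) with $x$ an eigenvalue of $G(\sigma)$ and $y$ an eigenvalue of $\bar G$. Weight each pair by the squared inner product of the corresponding unit eigenvectors, sum over all pairs, and average over $\sigma$. The term containing $x-y$ vanishes because $\mathbb E_\sigma G(\sigma)=\bar G$. This leaves

$$\mathbb E_\sigma\operatorname{Tr}G(\sigma)^{1+\eta}-\operatorname{Tr}\bar G^{1+\eta}\ge\eta\operatorname{Tr}\Big(\bar G^\eta\,\mathbb E_\sigma\big(G(\sigma)^{1/2}-\bar G^{1/2}\big)^2\Big)\ge\eta\operatorname{Tr}(\bar G^\eta\Delta).$$

The last step holds because the inner expectation equals $\Delta+(B_0-\bar G^{1/2})^2$. Combining this with (9) gives $\operatorname{Tr}G_l^{1+\eta}\le\mathbb E_\sigma\operatorname{Tr}G(\sigma)^{1+\eta}$, which proves (ii).

The matrix $G_L$ is constant. Set $B=G_L^{1/2}\Xi_L$, so that $B'B=T_\gamma V$. Let $\Pi_j$ be the projection onto the blocks with $|\alpha|=j$. Its rank is at most $R\binom Lja^j$. Parseval's identity, Hölder's inequality for traces and (ii) give

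$$\|B^{=j}\|_2^2=\lambda^{-j}\operatorname{Tr}(\Pi_jG_L)\le\lambda^{-j}(\operatorname{rank}\Pi_j)^{\eta/(1+\eta)}.\qquad∎$$

**Proof of Proposition 4:** Set

$$\lambda=e^7\kappa^8,\qquad\gamma_0=\frac1{2\lambda^2},\qquad\eta=\frac1{\ln(eLa/d)},\qquad\gamma=\gamma_0\eta.$$

Apply Lemma 2 to the function $V$ of Lemma 1. For $j>d$ we have $\binom Lja^j\le(eLa/d)^j$, and so $\|B^{=j}\|_2^2\le(r+1)(e/\lambda)^j$. Summing over $j>d$ gives

$$\|B-B^{\le d}\|_2^2\le(r+1)(e/\lambda)^d.$$

Also $|B(b)|^2=\operatorname{Tr}T_\gamma V(b)\le1$ for every $b$.

Let $W=(B^{\le d})'B^{\le d}$. It is positive semidefinite at every $b$ and has degree at most $2d$. Let $\mathcal E=T_\gamma V-W$. The Cauchy–Schwarz inequality and (7) give, respectively,

$$\|\mathcal E\|_1\le2(r+1)^{1/2}(e/\lambda)^{d/2},\qquad\|\mathcal E\|_4\le1+\kappa^{2d}\le2\kappa^{2d}.$$

By Hölder's inequality and the choice of $\lambda$,

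$$\|\mathcal E\|_2\le\|\mathcal E\|_1^{1/3}\|\mathcal E\|_4^{2/3}\le2(r+1)e^{-d}.\tag{11}$$

Now apply the linear map $f\mapsto(T_\gamma f)^{\le2d}$ to both sides of (8), viewed as functions of $b$. It sends $V$ to $W+\mathcal E^{\le2d}$. It sends $p(b)$ to $\gamma p(b)+(1-\gamma)\mathbb Ep\ge\gamma p(b)$. It sends $h_Q(p(b))$ to a function $\psi(b)$ that has the same mean and has degree at most $2d$. Since $\operatorname{Tr}(U_SW(b))\ge0$ and $|U_S|\le r+1$, we obtain

$$\gamma\,p(b)'X(S)\le\psi(b)+M(r+1)\,|\mathcal E^{\le2d}(b)|\qquad\text{for all }S,b.$$

Maximize over $S$, substitute $b=Y$, and take expectations. Both $\psi$ and $|\mathcal E^{\le2d}|^2$ have degree at most $4d$, so their means under $Y$ equal their uniform means. Hence $\mathbb E\psi(Y)=\mathbb E\,h_Q(p(b))$ and $\mathbb E|\mathcal E^{\le2d}(Y)|\le\|\mathcal E\|_2$. Inequality (6) now follows from (11). ∎

### A.5 Proof of Proposition 5

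Draw all $\phi_{lj}$ independently and uniformly from $[s]$. Independently, put each feature in each set $\tau_l$ with probability $1/(Js)$. Steps 2, 3 and 4 each identify an event of this random choice. The events fail with probabilities at most $1/2$, $1/8$ and $1/8$, so some choice satisfies all three. Every condition that $q$ be large depends only on $t$.

**Step 1: Revenue is limited by the feature budget.** Every product that segment $l$ considers has fare at most $1/D_l$. Hence $h_P(p(b))\le L=as$.

For a set $Z$ of features, define

$$N_1(Z)=\#\{l:Z(l,b_l)\subseteq Z\},\qquad N_2(Z)=\#\{l:\tau_l\cap Z=\emptyset\}.$$

Let $H(b)=\max_Z\min\{N_1(Z),N_2(Z)\}$. We claim that

$$h_P(p(b))\le H(b)+3s.\tag{12}$$

Fix an offer set $S$. Let $I$ be the set of segments $l$ such that $(l,b_l)\in S$ and $S$ contains no blocker of $l$. A segment with no blocker on offer pays at most $1/2$ if it is in $I$, and pays nothing otherwise. A segment with a blocker on offer buys $(l,b_l)$ with probability at most $1/a$, and its blockers have fares at most $1/(aD_l)$. Such a segment pays at most $2/a$. The revenue of $S$ is therefore at most $|I|/2+2s$.

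Let $i$ be the first tier such that tiers $1,\dots,i$ contain at least half of $I$. Let $I_1$ be the part of $I$ in these tiers, and let $I_2=I\setminus I_1$. Then $|I_1|\ge|I|/2$ and $|I_2|\ge|I|/2-s$.

Put $Z=\bigcup_{l\in I_1}Z(l,b_l)$. Clearly $N_1(Z)\ge|I_1|$. The products $(l,b_l)$ with $l\in I_1$ are offered, and they belong to earlier tiers than every segment in $I_2$. None of them is a blocker of such a segment, so $N_2(Z)\ge|I_2|$. Thus $|I|/2\le H(b)+s$, which proves (12).

**Step 2: Independent labels give low revenue.** Let $f=Jsq$ be the number of features. Fix $Z$, and let $\phi$, $\tau$ and $b$ all be random. Both $N_1(Z)$ and $N_2(Z)$ are binomial.

If $|Z|\ge Js\ln a$, then $\mathbb EN_2(Z)\le Le^{-|Z|/(Js)}\le s$.

Otherwise, let $Z_j$ be the part of $Z$ with first coordinate $j$. The inequality of arithmetic and geometric means gives

$$\mathbb EN_1(Z)=L\prod_{j=1}^J\frac{|Z_j|}{sq}\le L\Big(\frac{\ln a}q\Big)^J=s(J\ln q)^J.$$

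For large $q$, one of the two counts therefore has mean at most $f/(4e)$. A binomial variable with mean $\xi$ is at least $f$ with probability at most $(e\xi/f)^f$. A union bound over the $2^f$ sets $Z$ gives $\Pr(H\ge f)\le2^{-f}$.

Since $H\le L\le2^f$, it follows that $\mathbb EH\le2f$. By Markov's inequality, $\mathbb E_bH(b)\le4f$ with probability at least $1/2$ over $\phi$ and $\tau$. On this event, (12) gives

$$\mathbb E\,h_P(p(b))\le(4Jq+3)s\le ms$$

for large $q$. This proves (a).

**Step 3: A labeling with limited independence.** For a set $I$ of segments and $l\in I$, call position $j$ of $l$ *shared* if $\phi_{lj}=\phi_{l'j}$ for some other $l'\in I$. Consider the following event:

(∗) Every nonempty set $I$ with $|I|\le s/m^5$ has a member with at most $t$ shared positions.

Suppose that a set $I$ of size $i$ has no such member. Reveal its $Ji$ address entries in a fixed order. Call an entry a *repeat* if it equals an earlier entry in the same position. At least half of the shared entries are repeats, so there are at least $ti/2$ repeats. Given the past, each entry is a repeat with probability at most $i/s$. For $i\le s/m^5$, the probability that some set of size $i$ violates (∗) is therefore at most

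$$\binom Li2^{Ji}\Big(\frac is\Big)^{ti/2}\le\Big[e\,2^Ja\Big(\frac is\Big)^{t/2-1}\Big]^i\le\big(e\,2^Ja^{-1/4}\big)^i.$$

Here we used $t/2-1\ge t/4$ and $a=m^t$. For large $q$, the sum of these bounds over $i\ge1$ is at most $1/8$.

We now define $Y$. Draw a hidden assignment $z\in\mathbb F_q^{[J]\times[s]}$ uniformly, and let $\sigma_l=(z_{j,\phi_{lj}})_{j\in[J]}$. Independently for each $l$, draw a uniformly random polynomial of degree less than $t$ over $\mathbb F_q$. Let $\omega_l\in\Omega$ list its values at $J$ fixed distinct points. Any $t$ entries of $\omega_l$ are independent and uniform, and $\Pr(\omega_l=0)=1/m$. Set

$$Y_l=\sigma_l+\omega_l.$$

Assume (∗), and let $I$ be nonempty with $|I|\le s/m^5$. Choose $l\in I$ with at most $t$ shared positions. Condition on $\omega_{l'}$ for the other members $l'$ of $I$, and on the entries of $z$ that those members use. The shared positions of $Y_l$ are jointly uniform because of $\omega_l$. Given $\omega_l$ as well, the remaining positions are jointly uniform because they use fresh entries of $z$. Thus $Y_l$ is uniform and independent of the other labels in $I$. Induction on $|I|$ shows that $Y$ is $\lfloor s/m^5\rfloor$-wise uniform.

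**Step 4: This labeling gives high revenue.** An assignment $z$ defines the set

$$Z_z=\{(j,i,z_{ji}):j\in[J],\ i\in[s]\}$$

of $Js$ features. Each $\tau_l$ misses $Z_z$ with probability $(1-1/(Js))^{Js}\ge1/4$. By the Chernoff bound and a union bound, $N_2(Z_z)\ge L/8$ for every $z$, except with probability at most $q^{Js}e^{-as/32}$. This probability is at most $1/8$ for large $q$.

On this event, given $z$ and $\omega$, offer

$$S=\{(l,\sigma_l):\ \omega_l=0,\ \tau_l\cap Z_z=\emptyset\}.$$

All features of the offered products lie in $Z_z$. A segment represented in $S$ therefore sees none of its blockers and exactly one of its own products. That product is $(l,Y_l)$, so the segment pays $1/2$. Hence

$$\mathbb E\,h_P(p(Y))\ge\frac{\mathbb E|S|}2\ge\frac L{16m},$$

which proves (b). ∎

### A.6 Proof of Theorem 2

Choose $t\ge4$ with $12/(t-3)\le\varepsilon$. Consider first the market of Proposition 5, and suppose that

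$$s\ge m^6\qquad\text{and}\qquad1\le\rho\le m^{t-3}.\tag{13}$$

Let $Q$ be a formulation of size $r$ with $h_Q(p(b))\le\rho\,h_P(p(b))$ for all $b$. Apply Proposition 4 with $M=\rho as$ and $d=\lfloor s/(4m^5)\rfloor$. Note that $d\ge s/(8m^5)\ge m/8$.

The coefficient on the left of (6) is at least $\gamma_0/\ln(8ea^2m^5)$, which exceeds $32/m$ for large $q$. Proposition 5 then gives

$$\frac{2as}{m^2}\le\rho ms+2\rho as(r+1)^2e^{-d}.$$

By (13), the left side is at least $2\rho ms$. It follows that $(r+1)^2\ge e^d/a$. Since $d\ge m/8$ and $\ln a=t\ln m$, for large $q$ we obtain

$$r\ge e^{d/4}\ge\exp\Big(\frac s{32m^5}\Big).\tag{14}$$

Let $q_0=q_0(t)\ge2$ be large enough for this argument and for Proposition 5.

Now let $n$, $L$ and $\rho$ be as in the theorem. Put $\zeta=\rho^{1/(t-3)}$, and let $q$ be the least prime that is at least $\max\{q_0,\zeta^{1/t}\}$. With $K_1=(4q_0)^t$, Bertrand's postulate gives $\zeta\le m\le K_1\zeta$. Consequently

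$$\rho\le m^{t-3}\qquad\text{and}\qquad a\le K_1^t\rho\zeta^3.$$

Set

$$K=64K_1^{2t+6},\qquad s=\Big\lfloor\frac\nu{K_1^{2t}\zeta^6}\Big\rfloor.$$

The market has $as\le L$ segments and $a^2s\le n$ products, and $a\le K\rho^{1+\varepsilon}$. Its attraction values, segment sizes and fares are as stated in the theorem.

The hypothesis $\nu\ge K\rho^\varepsilon\ge K\zeta^{12}$ gives $s\ge m^6$ and $s\ge\nu/(2K_1^{2t}\zeta^6)$. So (13) holds, and (14) yields

$$\ln r\ge\frac\nu{64K_1^{2t+5}\zeta^{11}}\ge\frac\nu{K\rho^\varepsilon}.\qquad∎$$

### A.7 Proof of Proposition 6

Scale the positive fares to lie in $[1,\Phi]$, and let $T_u=\{k:p_k>u\}$ for $u\ge0$. The GAM is regular, and its total purchase probability is nondecreasing in the offer set. So no offer set sells more of $T_u$ to a segment than $T_u$ itself does. For every $x\in Q$ we therefore have

$$\sum_{k\in T_u}x_k\le\sum_{k\in T_u}X_k(T_u)\le\frac{h_P(p)}{\max\{1,u\}}.$$

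Integrating over $u\in[0,\Phi]$ gives $p'x\le(1+\ln\Phi)\,h_P(p)$. ∎
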